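# A One-Layer Proof of Universal Regret for Online Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. [2024] proved that in the composite Stochastically Extended Adversarial (SEA) model, one algorithm can attain three regret bounds without knowing the type of the losses:

- $\tilde{\mathcal O}(\sqrt{\sigma_{1:T}^2}+\sqrt{\Sigma_{1:T}^2})$ for convex losses;
- $\mathcal O((\sigma_{\max}^2+\Sigma_{\max}^2)\log(\sigma_{1:T}^2+\Sigma_{1:T}^2))$ for strongly convex losses;
- $\mathcal O(d\log(\sigma_{1:T}^2+\Sigma_{1:T}^2))$ for exp-concave losses.

Their proof analyzes a three-layer ensemble of $\mathcal O(\log^2T)$ experts. We prove the same guarantee, under the same assumptions and with one gradient per round, for a single run of optimistic follow-the-regularized-leader (FTRL). The idea is to regularize with the support function of a sublevel set of a potential. The FTRL analysis then telescopes with no error term, and universality comes from adding three potentials. The proof needs no experts, parameter grid or correction terms, and it quotes no regret bound.

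## 1 Introduction

In round $t$ of the composite SEA model, a learner picks $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$. The environment picks a distribution $\mathcal D_t$, possibly depending on the past, and draws $f_t\sim\mathcal D_t$. The learner pays $f_t(x_t)+r(x_t)$, where $r$ is a known convex function that need not be smooth, and observes $g_t=\nabla f_t(x_t)$. Its regret against $u\in\mathcal X$ is

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big[f_t(x_t)+r(x_t)-f_t(u)-r(u)\big].$$

Write $F_t=\mathbb E_{f\sim\mathcal D_t}[f]$. Following Sachs et al. [2022], noise and drift are measured by

$$\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_{f\sim\mathcal D_t}\|\nabla f(x)-\nabla F_t(x)\|^2,\qquad \Sigma_t^2=\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2,$$

with totals $\sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\sigma_t^2$ and $\Sigma_{1:T}^2=\mathbb E\sum_{t=2}^T\Sigma_t^2$.

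The main theorem of Wang et al. [2024], their Theorem 6, gives the three bounds above simultaneously. The difficulty is that $g_t-g_{t-1}$ reflects the learner's own movement as well as noise and drift. The analysis must therefore produce a negative multiple of

$$S=\sum_{t=2}^T\|x_t-x_{t-1}\|^2.$$

This is hard when $x_t$ is a weighted average of experts, because both the weights and the experts move. Their proof combines three analyses of base learners with a quoted regret bound for the meta-algorithm. It then balances five kinds of movement terms using two corrections and four hyperparameters.

A single run of optimistic FTRL produces $-S$ directly and accepts $r$ unchanged. We therefore put all adaptation to curvature into its regularizer. Our contributions are as follows.

- We show that any potential satisfying one inequality yields an FTRL regularizer with no error term (Lemma 1). The inequality is linear in the potential, so potentials for different function types can be added.
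- We deduce the universal guarantee of Wang et al. [2024] in full (Theorem 1). This includes the factor $\sigma_{\max}^2+\Sigma_{\max}^2$, with smoothness assumed only for $F_t$ and only on $\mathcal X$.
- By changing one summand of the potential, we also recover their logarithm-free rate for known convex losses (Corollary 1).

The simplification comes from replacing the algorithm. We make no claim about the iterates of the algorithms analyzed by Wang et al. [2024].

## 2 Related work

**Composite optimization and the SEA model.** Keeping $r$ unlinearized in online updates goes back at least to Xiao [2009] and Duchi et al. [2010]. Optimistic updates [Chiang et al., 2012, Rakhlin and Sridharan, 2013] were extended to composite losses by Mohri and Yang [2016], Joulani et al. [2020] and Scroccaro et al. [2023]. For $r=0$ and known curvature, the SEA bounds are due to Sachs et al. [2022] and Chen et al. [2023]. Lemma 4 uses their way of separating noise, drift and movement.

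**Universal learning with ensembles.** MetaGrad [van Erven and Koolen, 2016] and Maler [Wang et al., 2019] aggregate experts over a grid of learning rates. Zhang et al. [2025] treat composite losses with an ensemble. Yan et al. [2023] obtained gradient-variation bounds with three layers, and we borrow their use of differences of consecutive instantaneous regrets in the exp-concave case. Yan et al. [2024] need only two layers, but assume smoothness beyond $\mathcal X$; see also Zhao et al. [2025].

The simplest earlier route to universal gradient-variation bounds that we know is that of Yu and Zhao [2026], stated for $r=0$. They create $-S$ by adding a multiple of $x_t-x_{t-1}$ to the gradient. They still need curvature grids, three types of base learners and a second-order regret bound for a meta-algorithm. None of these is needed here.

**Universal learning without ensembles.** The closest constructions are those of Asgari [2026] and Yang et al. [2026]. They lift $x$ to $(\eta x,\eta)$, as in approachability [Abernethy et al., 2011], so that $\eta$ can be chosen in the analysis. Their bounds depend on $T$ or on gradient norms, rather than on gradient variation.

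Several of our ingredients appear there. Our matrices $A^{\rm sc}$ and $A^{\rm exp}$ are variants of those of Yang et al., and the dimension-free estimate for $A^{\rm sc}$ has counterparts in both papers. Yang et al. also exponentiate a quadratic potential offset by its cumulative cost, and add a squared norm to it, as we do in Corollary 1. Condition (4) below is of the kind used in potential and Burkholder methods [Cesa-Bianchi and Lugosi, 2003, Foster et al., 2018].

To our knowledge, the new step is Lemma 1, which gives such a potential optimism, the composite term and $-S$ at once. We also use a separate exponential for each function type, which preserves the factor $\sigma_{\max}^2+\Sigma_{\max}^2$.

## 3 Preliminaries

### 3.1 Assumptions

Norms are Euclidean, and $\|w\|_A^2=w^\top Aw$.

**Assumption 1.** $\mathcal X$ is compact and convex, with diameter $D>0$.

**Assumption 2.** Each $f_t$ is differentiable, and $\|\nabla f_t\|\le G$ on $\mathcal X$.

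**Assumption 3.** $r:\mathcal X\to\mathbb R$ is convex and lower semicontinuous.

**Assumption 4.** Each $\nabla F_t$ is $H$-Lipschitz on $\mathcal X$.

**Assumption 5.** $\sigma_t^2\le\sigma_{\max}^2$ and $\Sigma_t^2\le\Sigma_{\max}^2$ for all $t$.

These correspond to Assumptions 1–4 and 7 of Wang et al. [2024], whose subgradient condition on $r$ implies Assumption 3. As there, $\nabla F_t=\mathbb E_{f\sim\mathcal D_t}[\nabla f]$. We abbreviate

$$V=2+\sigma_{1:T}^2+\Sigma_{1:T}^2,\qquad M=\sigma_{\max}^2+\Sigma_{\max}^2.$$

Translate and rescale $\mathcal X$, and divide $f_t$ and $r$ by $2GD$. This lets us assume in the algorithm and proofs that

$$0\in\mathcal X,\qquad D=1,\qquad G=\tfrac12.$$

Regret, noise, drift and the curvature parameters change only by factors depending on $G$ and $D$.

### 3.2 Optimistic composite FTRL

Put $x_0=g_0=0$ and $\ell_t(x)=\langle g_t,x\rangle+r(x)$. Given convex functions $\psi_t$, optimistic FTRL uses $\ell_{t-1}$ as its guess for $\ell_t$ and plays

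$$x_t=\operatorname*{argmin}_{x\in\mathcal X}\{h_t(x)+\psi_t(x)\},\qquad h_t(x)=\sum_{s=1}^{t-1}\ell_s(x)+\ell_{t-1}(x)+\|x\|^2. \tag{1}$$

We record the error of the guess as a vector in $\mathbb R^{d+1}$. Let

$$\bar x=(x,1),\qquad \delta_t=g_t-g_{t-1},\qquad J_t=[\,I_d,\,-x_t\,],\qquad z_t=-J_t^\top\delta_t.$$

Then

$$\langle z_t,\bar u\rangle=\langle\delta_t,x_t-u\rangle,\qquad \langle z_t,\bar x_t\rangle=0,\qquad \|z_t\|^2\le2\|\delta_t\|^2\le2. \tag{2}$$

## 4 The universal strategy

**The regularizer.** Given a convex potential $\Phi_t:\mathbb R^{d+1}\to\mathbb R$, define

$$K_t=\{\theta:\Phi_t(\theta)\le0\},\qquad \psi_t(x)=\max_{\theta\in K_t}\langle\theta,\bar x\rangle. \tag{3}$$

We ask that

$$\Phi_{t+1}(\theta+z_t)\le\Phi_t(\theta)+\langle\nabla\Phi_t(\theta),z_t\rangle\quad\text{for all }\theta. \tag{4}$$

The reason is geometric. If $\theta_t$ attains $\psi_t(x_t)$, then $\bar x_t$ is normal to $K_t$ at $\theta_t$. By (2), $z_t$ is tangent there, so (4) gives $\theta_t+z_t\in K_{t+1}$. Thus the next regularizer absorbs the whole error of the guess.

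**The potential.** For a positive definite matrix $A$, let

$$\varphi_A(\theta)=\max_{\|w\|^2\le1/8}\big\{\langle\theta,w\rangle-\|w\|_A^2\big\}.$$

We keep one matrix for each function type:

$$A_t^{\rm c}=I+\sum_{s=1}^{t-1}\|z_s\|^2I,\qquad A_t^{\rm sc}=I+\sum_{s=1}^{t-1}J_s^\top J_s,\qquad A_t^{\rm exp}=I+\sum_{s=1}^{t-1}z_sz_s^\top. \tag{5}$$

Since $\|\delta_t\|\le1$, all three satisfy $A^i_{t+1}\succeq A^i_t+z_tz_t^\top$. The potential is

$$\Phi_t(\theta)=\sum_{i\in\{\rm c,sc,exp\}}\exp\big(\varphi_{A_t^i}(\theta)-L_t^i\big)-3,\qquad L_t^i=\sum_{s=1}^{t-1}\|z_s\|^2_{(A_s^i)^{-1}}. \tag{6}$$

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Play $x_t$ from (1), with $\psi_t$ given by (3) and (6).
> 2. Observe $g_t$, and update (5) and (6).

**Theorem 1.** *Under Assumptions 1–5, for every $T$ and every $u\in\mathcal X$, Algorithm 1 guarantees that $\mathbb E[\mathrm{Regret}_T(u)]$ is at most:*

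1. *$\mathcal O\big(\sqrt{V\log V}\big)$, if every $F_t$ is convex;*
2. *$\mathcal O\big(\frac M\lambda\log V+\frac1\lambda\log(2+\frac1\lambda)\big)$, if every $F_t$ is $\lambda$-strongly convex;*
3. *$\mathcal O\big(\frac d\beta\log V+\frac d\beta\log(2+\frac d\beta)\big)$, if every $f_t$ is $\alpha$-exp-concave, where $\beta=\frac12\min\{\frac1{4GD},\alpha\}$.*

*The hidden constants depend only on $G$, $D$ and $H$. In each case, if the curvature hypothesis holds for the functions $f_t$ themselves, the same bound holds for $\mathbb E[\max_u\mathrm{Regret}_T(u)]$.*

**Remark.** These are the bounds of Wang et al. [2024, Theorem 6]. The second terms in cases 2 and 3 do not depend on $T$ or $V$, and their analysis likewise absorbs such terms into $\mathcal O(1)$. Algorithm 1 uses $G$ and $D$, but not $T$, $H$ or a bound on $r$.

**Remark.** Curvature of $F_t$ alone cannot give dimension-free bounds of this kind with the maximum inside the expectation. Take the unit ball with $d=2^T$, $r=0$ and $f_t(x)=\frac14\|x\|^2+\frac12\sum_j\varepsilon_{t,j}x_j^2$, where the $\varepsilon_{t,j}$ are independent random signs. Then $F_t(x)=\frac14\|x\|^2$, so every learner has nonnegative expected loss. With probability at least $1-1/e$, some coordinate receives only negative signs. Hence $\mathbb E[\max_u\mathrm{Regret}_T(u)]\ge(1-1/e)T/4$.

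**Remark.** The algorithm stores $\mathcal O(d^2)$ numbers and solves one convex–concave problem in $2d+1$ variables per round. We assume exact solutions and claim no gain in running time. The proof of Lemma 1 shows that $x_t$ minimizes $t\,r(x)+\|x\|^2$ plus a linear function over $\mathcal X$. The played point is therefore itself the output of a proximal step for $r$.

## 5 Implications

**Removing the logarithm for convex losses.** As in Yang et al. [2026], we may use a squared norm for the convex case:

$$\Phi'_t(\theta)=\|\theta\|^2-\sum_{s=1}^{t-1}\|z_s\|^2+\sum_{i\in\{\rm sc,exp\}}\exp\big(\varphi_{A_t^i}(\theta)-L_t^i\big)-2. \tag{7}$$

**Corollary 1.** *With (7) in place of (6), Theorem 1 holds with $\mathcal O(\sqrt V)$ in case 1 and with $M$ replaced by $G^2$ in case 2.*

Together, Theorem 1 and Corollary 1 also give the rates that Wang et al. [2024, Theorems 1, 3 and 5] obtain for known curvature.

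**Adversarial losses.** If each $\mathcal D_t$ is a point mass, then $V-2$ is the gradient variation. Corollary 1 then yields the three universal rates of Yan et al. [2024] and Yu and Zhao [2026], and allows a non-smooth $r$.

## 6 Conclusion and future work

Universal regret in the composite SEA model follows from one FTRL telescoping argument and one potential inequality. Two questions remain for this construction. Can one potential give both the $\mathcal O(\sqrt V)$ bound and the factor $M$? Can (1) be replaced by a fixed number of proximal steps?

## A Theoretical analysis

### A.1 Proof of Theorem 1

Write $A^i=A^i_{T+1}$, $L^i=L^i_{T+1}$ and

$$R(u)=\sum_{t=1}^T[\ell_t(x_t)-\ell_t(u)],\qquad Z=1+\sum_{t=1}^T\|z_t\|^2,\qquad B=\sum_{t=1}^T\frac{\|\delta_t\|^2}t.$$

We use four lemmas, all proved in Appendix B. The first three are deterministic.

**Lemma 1.** *Suppose each $\Phi_t$ is convex, differentiable and coercive, with $\Phi_t(0)\le0$, and that (4) holds. Then the update (1), (3) satisfies $R(u)\le1-S+\psi_{T+1}(u)$ for all $u\in\mathcal X$.*

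**Lemma 2.** *The function $\varphi_A$ is convex, differentiable and coercive, and $\varphi_A(0)=0$. If $\|z\|^2\le2$ and $A'\succeq A+zz^\top$, then*

$$\varphi_{A'}(\theta+z)\le\varphi_A(\theta)+\|z\|_{A^{-1}}^2+\ln\big(1+\langle\nabla\varphi_A(\theta),z\rangle\big).$$

Exponentiating Lemma 2 shows that each exponential in (6) satisfies (4). Hence so does $\Phi_t$, and Lemma 1 applies.

Every $\theta\in K_{T+1}$ has $\varphi_{A^i}(\theta)\le L^i+\ln3$. For $0<\eta\le\frac14$, the point $w=\eta\bar u$ is feasible in the definition of $\varphi_{A^i}$. Thus $\eta\langle\theta,\bar u\rangle-\eta^2\|\bar u\|_{A^i}^2\le L^i+\ln3$, and Lemma 1 gives

$$\boxed{R(u)\le1-S+\eta\|\bar u\|_{A^i}^2+\frac{L^i+\ln3}\eta} \tag{8}$$

simultaneously for all $u\in\mathcal X$, all $\eta\in(0,\frac14]$ and all three $i$. It remains to estimate the terms and choose $i$ and $\eta$.

**Lemma 3.** *For every $u\in\mathcal X$,*

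$$L^{\rm c}\le2\ln Z,\qquad L^{\rm exp}\le2(d+1)\ln Z,\qquad L^{\rm sc}\le B+4\ln\|\bar u\|^2_{A^{\rm sc}}.$$

**Lemma 4.** *For every constant $\kappa>0$,*

$$\mathbb E[Z]\le16V+8H^2\,\mathbb E[S], \tag{9}$$

$$\mathbb E\big[\kappa\ln(2Z)-S/2\big]\le\kappa\ln(32V+32\kappa H^2), \tag{10}$$

$$\mathbb E\big[\kappa B-S/2\big]\le\kappa\Big[9+8M(1+\ln V)+4H^2\big(1+\ln(1+8\kappa H^2)\big)\Big]. \tag{11}$$

In each case below, we bound $\mathbb E\max_u[R(u)-P(u)]$, where the curvature term $P(u)$ is respectively

$$0,\qquad \frac\lambda2\sum_{t=1}^T\|x_t-u\|^2,\qquad \frac\beta2\sum_{t=1}^T\langle g_t,x_t-u\rangle^2.$$

This suffices for both forms of the theorem. If the $f_t$ have the stated curvature, then $\mathrm{Regret}_T(u)\le R(u)-P(u)$ for all $u$. This is the definition in cases 1 and 2, and is checked in A.1.3 for case 3.

If only the $F_t$ have the curvature, fix $u$. Conditionally on the past and on $\mathcal D_t$, the means of $f_t(x_t)-f_t(u)$ and $g_t$ are $F_t(x_t)-F_t(u)$ and $\nabla F_t(x_t)$. The same inequality therefore holds in expectation.

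#### A.1.1 For convex functions

Take $i={\rm c}$. Since $A^{\rm c}=ZI$ and $\|\bar u\|^2\le2$, inequality (8) and Lemma 3 give

$$\max_uR(u)\le1+\Big(2\eta Z-\frac S2\Big)+\Big(\frac2\eta\ln(2Z)-\frac S2\Big).$$

Choose $1/\eta=4+32H^2+\sqrt{V/\ln V}$, so that $16\eta H^2\le\frac12$. By (9) and (10),

$$\mathbb E\max_uR(u)\le1+32\eta V+\frac2\eta\ln\Big(32V+\frac{64H^2}\eta\Big)=\mathcal O\big(\sqrt{V\log V}\big).$$

#### A.1.2 For strongly convex functions

Strong convexity across a diameter of $\mathcal X$ gives $\lambda\le2G/D=1$. Take $i={\rm sc}$ and $\eta=\lambda/4$. Put

$$Q=\|\bar u\|_{A^{\rm sc}}^2\le2+\sum_{t=1}^T\|x_t-u\|^2,$$

so that $P(u)\ge2\eta Q-1$. By (8) and Lemma 3,

$$R(u)-P(u)\le2-S+\frac B\eta+\frac{4\ln Q+\ln3}\eta-\eta Q\le2-S+\frac B\eta+\frac8\eta\ln\frac2\eta. \tag{12}$$

The last step uses $\ln Q\le\ln(4/\eta^2)+\eta^2Q/4-1$. The right side does not depend on $u$, and (11) with $\kappa=4/\lambda$ gives case 2.

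#### A.1.3 For exp-concave functions

Let $y_t=\langle g_t,x_t-u\rangle$, so that $y_0=0$. We first recall the curvature inequality of Hazan et al. [2007]. Since $2\beta\le\alpha$, the function $e^{-2\beta f_t}$ is concave. Its tangent inequality at $x_t$ gives

$$f_t(x_t)-f_t(u)\le\frac1{2\beta}\ln(1+2\beta y_t)\le y_t-\frac\beta2y_t^2,$$

where we used $\ln(1+a)\le a-a^2/4$ for $|a|\le\frac14$.

By (2), $\langle z_t,\bar u\rangle=y_t-y_{t-1}-\langle g_{t-1},x_t-x_{t-1}\rangle$. Squaring and summing yields

$$\|\bar u\|_{A^{\rm exp}}^2\le2+6\sum_{t=1}^Ty_t^2+S.$$

Take $i={\rm exp}$, $\eta=\beta/12\le\frac1{48}$ and $\kappa=(2d+3)/\eta$. By (8) and Lemma 3,

$$R(u)-P(u)\le2+\kappa\ln(2Z)-\frac S2. \tag{13}$$

Now (10) gives case 3. ∎

### A.2 Proof of Corollary 1

The function $\|\theta\|^2-\sum_{s<t}\|z_s\|^2$ satisfies (4) with equality, so Lemma 1 applies to (7). On $K_{T+1}$, the quantity $\|\theta\|^2$ and both exponentials are at most $Z+1\le2Z$.

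In particular, $\psi_{T+1}(u)\le2\sqrt Z$. Jensen's inequality and (9) give

$$\mathbb E\max_uR(u)\le1-\mathbb E[S]+2\sqrt{16V+8H^2\mathbb E[S]}\le1+8\sqrt V+8H^2.$$

For $i\in\{\rm sc,exp\}$, inequality (8) holds with $\ln(2Z)$ in place of $\ln3$. Inequality (13) remains valid as written. The right side of (12) gains the term $\eta^{-1}\ln(2Z)$. We bound it by (10), using the half of $-S$ that (11) leaves unused. Finally, Assumption 2 allows $M\le8G^2$. ∎

## B Supporting lemmas

### B.1 Proof of Lemma 1

We use the minimax theorem [Sion, 1958] in the following form. On a product of nonempty compact convex sets, a real function that is convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second, has a saddle point.

The set $K_t$ is compact and convex and contains $0$. So $h_t(x)+\langle\theta,\bar x\rangle$ has a saddle point on $\mathcal X\times K_t$. Its first component minimizes the strongly convex function $h_t+\psi_t$, and hence equals $x_t$. Call its second component $\theta_t$. Then:

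- (a) $\theta_t$ maximizes $\langle\theta,\bar x_t\rangle$ over $K_t$;
- (b) $x_t$ minimizes $h_t(x)+\langle\theta_t,\bar x\rangle$ over $\mathcal X$.

We claim that $\langle\nabla\Phi_t(\theta_t),z_t\rangle\le0$. Otherwise, for small $\epsilon>0$, the vector $p=\epsilon\bar x_t-z_t$ is a strict descent direction of $\Phi_t$ at $\theta_t$. By (2), $\langle p,\bar x_t\rangle=\epsilon\|\bar x_t\|^2>0$, so a short step along $p$ contradicts (a). The claim and (4) give $\theta_t+z_t\in K_{t+1}$.

Let $U_t(x)=\sum_{s=1}^{t-1}\ell_s(x)+\|x\|^2+\psi_t(x)$. Since $\ell_t=\ell_{t-1}+\langle\delta_t,\cdot\rangle$, every $u\in\mathcal X$ satisfies

$$\begin{aligned}
U_{t+1}(u)&\ge h_t(u)+\langle\delta_t,u\rangle+\langle\theta_t+z_t,\bar u\rangle\\
&=h_t(u)+\langle\theta_t,\bar u\rangle+\langle\delta_t,x_t\rangle\\
&\ge h_t(x_t)+\langle\theta_t,\bar x_t\rangle+\|u-x_t\|^2+\langle\delta_t,x_t\rangle\\
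&=U_t(x_t)+\ell_t(x_t)+\|u-x_t\|^2.
\end{aligned}$$

The four steps use, in order, $\theta_t+z_t\in K_{t+1}$, equation (2), property (b) with the $2$-strong convexity of $h_t$, and property (a).

Apply this with $u=x_{t+1}$ for $t<T$, and with the comparator $u$ for $t=T$. Summing gives

$$U_{T+1}(u)\ge U_1(x_1)+\sum_{t=1}^T\ell_t(x_t)+S.$$

The lemma follows because $U_1\ge0$ and $\|u\|^2\le1$. ∎

### B.2 Proof of Lemma 2

The function $\varphi_A$ is a maximum of affine functions, vanishes at $0$, and is at least $\|\theta\|/\sqrt8-\|A\|_{\rm op}/8$. Let $w_0$ be the maximizer at $\theta$. By strong concavity, every feasible $w$ satisfies

$$\langle\theta,w\rangle-\|w\|_A^2\le\varphi_A(\theta)-\|w-w_0\|_A^2.$$

Adding $\langle p,w\rangle$ and maximizing over $w$ gives the upper bound in

$$0\le\varphi_A(\theta+p)-\varphi_A(\theta)-\langle w_0,p\rangle\le\tfrac14\|p\|^2_{A^{-1}}. \tag{14}$$

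The lower bound follows by taking $w=w_0$ in $\varphi_A(\theta+p)$. Thus $\nabla\varphi_A(\theta)=w_0$.

Put $b=\langle w_0,z\rangle$, so that $|b|\le\frac12$. We have

$$\|w\|_{A'}^2\ge\|w\|_A^2+\langle z,w\rangle^2\ge\|w\|_A^2+2b\langle z,w\rangle-b^2.$$

Together with (14) and $|1-2b|\le2$, this gives

$$\varphi_{A'}(\theta+z)\le\varphi_A\big(\theta+(1-2b)z\big)+b^2\le\varphi_A(\theta)+b-b^2+\|z\|_{A^{-1}}^2.$$

Finally, $b-b^2\le\ln(1+b)$ for $b\ge-\frac12$. ∎

### B.3 Proof of Lemma 3

Let $b_t=\|z_t\|^2_{(A_t^i)^{-1}}\in[0,2]$. We use $b\le2\ln(1+b)$ on $[0,2]$.

For $i={\rm c}$, we have $A_{t+1}^{\rm c}=(1+b_t)A_t^{\rm c}$, so $\prod_t(1+b_t)=Z$.

For $i={\rm exp}$, we have $\det A_{t+1}^{\rm exp}=(1+b_t)\det A_t^{\rm exp}$ and $A^{\rm exp}\preceq ZI$, so $\prod_t(1+b_t)\le Z^{d+1}$.

For $i={\rm sc}$, let $\mu_t\in\mathcal X$ be the mean of $x_0,\dots,x_{t-1}$, and let $q_t=1+\sum_{s=0}^{t-1}\|x_s-\mu_t\|^2$. For $(v,a)\in\mathbb R^d\times\mathbb R$,

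$$\|(v,a)\|^2_{A_t^{\rm sc}}=a^2+\sum_{s=0}^{t-1}\|v-ax_s\|^2=t\|v-a\mu_t\|^2+q_ta^2,$$

$$\langle z_t,(v,a)\rangle=-\langle\delta_t,v-a\mu_t\rangle+a\langle\delta_t,x_t-\mu_t\rangle.$$

The quadratic form is diagonal in the coordinates $(v-a\mu_t,a)$, so

$$b_t=\frac{\|\delta_t\|^2}t+\frac{\langle\delta_t,x_t-\mu_t\rangle^2}{q_t}.$$

Also $q_t=\min_v\|\bar v\|^2_{A_t^{\rm sc}}$, which gives

$$q_{t+1}-q_t=\min_v\big\{t\|v-\mu_t\|^2+\|v-x_t\|^2\big\}=\frac t{t+1}\|x_t-\mu_t\|^2\le1.$$

The second term of $b_t$ is therefore at most $2(q_{t+1}-q_t)/q_t\le4\ln(q_{t+1}/q_t)$. Sum over $t$, using $q_1=1$ and $q_{T+1}\le\|\bar u\|_{A^{\rm sc}}^2$. ∎

### B.4 Proof of Lemma 4

Let $\xi_t=g_t-\nabla F_t(x_t)$. Both $x_t$ and $\mathcal D_t$ are fixed before $f_t$ is drawn, so $\mathbb E\|\xi_t\|^2\le\mathbb E[\sigma_t^2]$. For $t\ge2$,

$$\delta_t=\xi_t-\xi_{t-1}+[\nabla F_t(x_{t-1})-\nabla F_{t-1}(x_{t-1})]+[\nabla F_t(x_t)-\nabla F_t(x_{t-1})].$$

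Hence

$$\mathbb E\|\delta_t\|^2\le\nu_t+4H^2\,\mathbb E\|x_t-x_{t-1}\|^2,\qquad \nu_t=4\,\mathbb E[\sigma_t^2+\sigma_{t-1}^2+\Sigma_t^2]. \tag{15}$$

Here $\nu_t\le8M$ and $\sum_{t\ge2}\nu_t\le8(V-2)$. Since $\|\delta_1\|^2\le\frac14$ and $Z\le1+2\sum_t\|\delta_t\|^2$, inequality (9) follows.

For (10), use $\ln(2Z)\le\ln n+2Z/n-1$ with $n=32V+32\kappa H^2$, and apply (9).

For (11), let $0\le a_t\le m$ and let $n\ge1$ be real. Splitting the sum at $n$ gives

$$\sum_t\frac{a_t}t\le m(1+\ln n)+\frac1n\sum_ta_t.$$

Apply this to the first term of (15) with $m=8M$ and $n=V$, which gives at most $8M(1+\ln V)+8$. Apply it to the second term with $m=4H^2$ and $n=1+8\kappa H^2$, which gives at most $4H^2(1+\ln n)+\mathbb E[S]/(2\kappa)$. Adding $\|\delta_1\|^2\le\frac14$ and multiplying by $\kappa$ proves (11). ∎
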